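# Estimating the error distribution in nonparametric transformation models: uniform expansion and sharp moment conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $\Lambda(Y)=m(X)+\varepsilon$, where $\varepsilon$ is centred and independent of $X\in\mathbb R^d$, and neither the increasing function $\Lambda$ nor $m$ has a parametric form. The scale is fixed by two values of $\Lambda$ (the case $k=1$) or by $E|\varepsilon|^k=1$ for an integer $k\ge2$. We assume a regular law for $m(X)$, a pilot estimator that orders the values of $m$ with error $o_P(n^{-1/4})$, and smoothness and tail regularity of the error density. We construct a residual empirical distribution function that has an i.i.d. representation and a Gaussian limit, uniformly on $\mathbb R$, when $E|\varepsilon|^{2k+2}<\infty$. Without this moment, and for smooth tails of polynomial type, no estimator is locally uniformly root-$n$ consistent. For tails of index $p\in(k,2k+2)$ the minimax rate is $n^{-(p-k)/(p+2)}$, and the estimator attains it without knowledge of $p$.

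## 1 Introduction

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with
$$\Lambda(Y)=m(X)+\varepsilon. \tag{1.1}$$
The error has mean zero and is independent of $X$. The functions $m$ and $\Lambda$ are unknown, and $\Lambda$ is strictly increasing. Since (1.1) is preserved by increasing affine maps, we require $\Lambda(y_0)=0$ at a given point $y_0$, and we fix the scale by one of the following conventions, indexed by an integer $k$:
$$k=1:\quad \Lambda(y_1)=1\ \text{ for a given }y_1>y_0;\qquad\qquad k\ge2:\quad E|\varepsilon|^k=1.$$
The target is the distribution function $F$ of $\varepsilon$. Thus $k$ is the highest moment that enters the definition of $F$, and $k=2$ gives the usual standardized error.

For known $\Lambda$, uniform expansions of the residual empirical distribution function are due to Akritas and Van Keilegom (2001), Müller, Schick and Wefelmeyer (2009) and Neumeyer and Van Keilegom (2010). Our starting point is Theorem 3.1 of Heuchenne, Samb and Van Keilegom (2015). It gives such an expansion when $\Lambda$ lies in a parametric family and is estimated as in Linton, Sperlich and Van Keilegom (2008). Its assumptions include $d=1$, four derivatives of $m$, three derivatives of the covariate density, and $E\varepsilon^4<\infty$. Neumeyer, Noh and Van Keilegom (2016) extended it to several covariates and heteroscedastic errors, still with a parametric $\Lambda$.

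For nonparametric $\Lambda$ and linear $m$, root-$n$ estimators of $\Lambda$ and of the error distribution were given by Horowitz (1996) and, on finite intervals, by Ye and Duan (1997). When $m$ is nonparametric too, Chiappori, Komunjer and Kristensen (2015), Colling and Van Keilegom (2019) and Kloodt (2020) estimate $\Lambda$ on compact sets. Kloodt, Neumeyer and Van Keilegom (2021) point out that these estimators lack uniform rates on the whole line, and that this obstructs the extension of tests developed for parametric transformations. The same obstacle arises for $F$: the constraints on the moments of $\varepsilon$ make $F(t)$ depend on the tails of $\Lambda$, even for fixed $t$.

We obtain the expansion with no parametric assumption on either function, and we determine how many moments it needs. If the errors were observed up to location and scale, $2k$ moments would suffice. In model (1.1), under the conditions of Section 3.2, the number is $2k+2$. For $k=1$ this is the fourth moment already assumed in the parametric theorem, and for standardized errors it is the sixth. We also find the minimax rates below this threshold. We are not aware of earlier results of either kind for (1.1).

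Our estimator and scale conventions differ from those of Heuchenne, Samb and Van Keilegom (2015). We need much less smoothness of $m$ and none of the covariate density. In return we assume that $m(X)$ has no atoms, and we impose tail conditions on the error density. We do not treat heteroscedasticity or efficiency.

Section 2 defines the estimator and Section 3 states the results. Section 4 verifies the assumptions in examples. The main proofs are in Section 5, supported by two appendices.

## 2 The estimator

Fix a small $a\in(0,1/2)$ and a number of blocks $K=K_n$.

*Step 1: blocks.* From the first $n_0$ observations compute a pilot $\hat r(x)$, meant to estimate some increasing function of $m(x)$. Sort the other $n'=n-n_0$ observations by $\hat r(X_i)$, breaking ties by index. Skip the first $\lfloor an'\rfloor$ and keep the next $N=K\ell$, where $\ell=\lfloor(1-2a)n'/K\rfloor$. Label these $1,\dots,N$ in order, and cut them into consecutive blocks $I_1,\dots,I_K$ of size $\ell$. Let $j(i)$ be the block of observation $i$, let $\hat\Phi_j$ be the empirical distribution function of the responses in $I_j$, and put $\hat G=K^{-1}\sum_j\hat\Phi_j$.

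*Step 2: the transformation.* Let $\omega(v)=v(1-v)$ and $\omega_j=\omega(j/K)$, and define
$$\hat D_j=\frac1{\ell^2}\sum_{i\in I_j}\sum_{i'\in I_{j+1}}1(Y_i<Y_{i'})-\frac12,$$
$$\hat A=\sum_{j=1}^{K-1}\omega_j\hat D_j\frac{\hat\Phi_j+\hat\Phi_{j+1}}2,\qquad \hat B=\sum_{j=1}^{K-1}\omega_j(\hat\Phi_j-\hat\Phi_{j+1}).$$
Let $f=F'$ and $\kappa=\int f^2$. If $m\approx\mu_j$ on block $j$, then $\hat D_j\approx\kappa(\mu_{j+1}-\mu_j)$, and so $d\hat A\approx\kappa\hat B\,d\Lambda$. We therefore set
$$\tilde\Lambda(y)=\int_{y_0}^y\frac{d\hat A}{\hat M},\qquad \hat M=\max(\hat B,\hat\tau),\qquad \hat\tau^2=\frac{\hat G(1-\hat G)+1/N}{N}.$$
The floor $\hat\tau$ is of the order of the standard error of $\hat B$. It removes the need for a tuning parameter in the tails.

Recovering $\Lambda'$ from a ratio of derivatives of the conditional distribution function is the idea of Horowitz (1996) and Chiappori, Komunjer and Kristensen (2015). Colling and Van Keilegom (2019) apply it to the ranks of the responses. The slope $\kappa$ of the Mann–Whitney statistic is classical (Hodges and Lehmann, 1956).

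*Step 3: residuals.* Call block $j$ and its observations *inner* if $aK<j\le(1-a)K$, and write $\operatorname{avg}$ for averages over them. Put
$$\tilde\mu_j=\sum_{l<j}\hat D_l,\qquad \tilde\varepsilon_i=\tilde\Lambda(Y_i)-\tilde\mu_{j(i)}-\operatorname{avg}\{\tilde\Lambda(Y_{i'})-\tilde\mu_{j(i')}\}.$$
Let $\hat\sigma=\tilde\Lambda(y_1)$ if $k=1$, and $\hat\sigma=(\operatorname{avg}|\tilde\varepsilon_i|^k)^{1/k}$ if $k\ge2$. The estimator is
$$\hat F(t)=\operatorname{avg}1(\tilde\varepsilon_i\le\hat\sigma t).$$

## 3 Asymptotic results

### 3.1 Notations

Write $\langle s\rangle=1+|s|$ and $\chi_x(s)=1(s\le x)-1(s\le0)$. The symbol $\lesssim$ denotes inequality up to a constant, and $\|\cdot\|_\infty$ is the supremum norm. Let $H$ be the distribution function of $m(X)$, and set
$$V=\frac{H(m(X))-a}{1-2a},\qquad q(v)=H^{-1}\{a+(1-2a)v\},\qquad 1^\circ(v)=\frac{1(a\le v\le1-a)}{1-2a}.$$
Let $Z^\circ=q(V^\circ)$, where $V^\circ$ has density $1^\circ$ and is independent of $\varepsilon$. Let
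$$B_\infty(s)=\int_0^1(1-2v)F(s-q(v))\,dv.$$

Given a function $w$, put $\psi=w/B_\infty$ where $B_\infty>0$, and $\psi=0$ elsewhere. Put also $\Psi(t)=\int_0^t\psi$, $\gamma(z)=E\psi(z+\varepsilon)$ and $h(v)=\omega(v)\gamma(q(v))$. For almost every $v\in[0,1]$, with $z=q(v)$, define
$$\begin{aligned}\lambda[w](v,e)={}&\omega(v)q'(v)\{\psi(z+e)-\gamma(z)\}+(1-2v)\{\Psi(z+e)-E\Psi(z+\varepsilon)\}\\&-\kappa^{-1}h'(v)\{F(e)-\tfrac12\}+2\kappa^{-1}h(v)q'(v)\{f(e)-\kappa\},\end{aligned}$$
and let $\lambda[w]=0$ for $v\notin[0,1]$. For a differentiable $g$, define
$$\iota[g](v,e)=1^\circ(v)\{g(e)-Eg(\varepsilon)\}+\lambda[w_g](v,e),\qquad w_g(s)=E\{g'(\varepsilon)\chi_{Z^\circ+\varepsilon}(s)\}.$$
The influence function of the centring is $\phi_{\rm loc}=\iota[\mathrm{id}]$. That of the scale is $\phi_{\rm sc}=\lambda[\chi_1]$ if $k=1$, and
$$\phi_{\rm sc}=k^{-1}\iota[\,|\cdot|^k]-E(|\varepsilon|^{k-1}\operatorname{sign}\varepsilon)\,\phi_{\rm loc}\qquad\text{if }k\ge2.$$
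Finally, $\mathbb L_n\phi=\{n(1-2a)\}^{-1}\sum\phi(V_i,\varepsilon_i)$, where the sum runs over all $n$ observations.

### 3.2 Technical assumptions

**(A1)** $n_0=o(n)$, $K/n^{1/4}\to\infty$, and $K=O(n^{1/3-\delta})$ for some $\delta>0$.

**(A2)** $H$ is continuous, and $H^{-1}$ is Lipschitz on a neighbourhood of $[a,1-a]$.

**(A3)** The ordering error $\rho_n=\sup\{m(x)-m(x'):\hat r(x)\le\hat r(x')\}$, with $x,x'$ in the support of $X$, is $o_P(1/K)$.

**(A4)** The density $f$ is absolutely continuous, $f'$ has bounded variation, and $\int\langle t\rangle^k\{|f'(t)|\,dt+|df'(t)|\}<\infty$.

**(A5)** For every $c>0$ there is a $C$ such that, for all $t$:

1. $f(t)\le C\,F(t+c)\{1-F(t-c)\}$;
2. $F(t)\{1-F(t+c)\}\le C\langle t\rangle\{F(t+c)-F(t)\}$;
3. if $k\ge2$, then $E\{|\varepsilon|^k1(\pm\varepsilon>t)\}\le C\langle t\rangle^kP(\pm\varepsilon>t)$.

**(A6)** $F(-q(a))>0$ and $1-F(\Lambda(y_1)-q(1-a))>0$, where $y_1=y_0$ if $k\ge2$.

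A sequence $K$ satisfying (A1) and (A3) exists whenever $\rho_n=o_P(n^{-1/4})$. Assumption (A6) keeps $y_0$ and $y_1$ inside the range of the data, and it is automatic if $f>0$. Some condition like (A5.2) is unavoidable. If the support of $\varepsilon$ has a gap longer than the range of $m$, then so does not merely $\varepsilon$ but also $\Lambda(Y)$ have a gap in its support, and stretching that gap changes $F$ without changing the law of the data.

### 3.3 Main results

The first result is the i.i.d. representation.

**Theorem 3.1.** *Assume (A1)–(A6) and $E|\varepsilon|^{2k+2}<\infty$. Then*
$$\sup_{t\in\mathbb R}|\hat F(t)-F(t)-\mathbb L_n\phi_t|=o_P(n^{-1/2}),$$
*where*
$$\phi_t(v,e)=1^\circ(v)\{1(e\le t)-F(t)\}+f(t)\big\{\phi_{\rm loc}+t\,\phi_{\rm sc}-\lambda[E\chi_{Z^\circ+t}]\big\}(v,e).$$

**Corollary 3.1.** *Under the same assumptions, $n^{1/2}(\hat F-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centred Gaussian process with covariance $(1-2a)^{-1}\int_0^1E\{\phi_t(v,\varepsilon)\phi_{t'}(v,\varepsilon)\}\,dv$.*

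We turn to heavier tails. For $p>k$, call a class $\mathcal P$ of models *$p$-regular* if the following hold uniformly over it:

- $P(|\varepsilon|>t)\lesssim t^{-p}$;
- (A2) holds, with $H^{-1}$ bounded and bi-Lipschitz on a fixed neighbourhood of $[a,1-a]$;
- (A3)–(A6) hold, with common bounds in (A4) and (A5), and with the probabilities in (A6) bounded away from zero.

Let
$$r_n=\begin{cases}n^{-(p-k)/(p+2)},&k<p<2k+2,\\ (\log n/n)^{1/2},&p=2k+2,\\ n^{-1/2},&p>2k+2.\end{cases}$$

**Theorem 3.2.** *(i) Under (A1), every $p$-regular class satisfies*
$$\lim_{M\to\infty}\limsup_n\,\sup_{\mathcal P}P(\|\hat F-F\|_\infty>Mr_n)=0.$$
*(ii) There are a $c>0$ and a $p$-regular class, with $X$ uniform on $[0,1]^d$ and $m$ an increasing affine function of $x_1$, such that*
$$\liminf_n\,\inf_{\check F}\,\sup_{\mathcal P}P(\|\check F-F\|_\infty\ge cr_n)\ge1/4,$$
*the infimum being over all estimators.*

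The last result shows that the moment condition is needed at each model with smooth tails of polynomial type.

**Theorem 3.3.** *Let $P_0$ satisfy (A2) and (A4)–(A6), with $m$ bounded. Suppose that $f$ is positive and twice continuously differentiable, that $\langle t\rangle|f'(t)|+|f''(t)|\lesssim f(t)$, and that $E|\varepsilon|^{2k+2}=\infty$. Then there are models $P_n$, with error distribution functions $F_n$, such that:*

- *they satisfy (A2) and (A4)–(A6) with constants free of $n$, and their regression functions are increasing affine functions of $m$;*
- *$P_n^{\otimes n}$ is contiguous to $P_0^{\otimes n}$;*
- *$n^{1/2}\|F_n-F\|_\infty\to\infty$.*

*Hence no estimator has error $O_P(n^{-1/2})$ under both $P_0$ and $P_n$.*

## 4 Examples

**Error laws.** Suppose that $f$ is positive, continuous and monotone in each tail, and that
$$\liminf_{|t|\to\infty}\frac{|t|f(t)}{F(t)\{1-F(t)\}}>k.$$
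Monotonicity gives (A5.1), and integrating the hazard bound gives (A5.2) and (A5.3). So (A4) and (A5) hold for the normal, logistic, Laplace and extreme-value laws, and for Student laws with more than $k$ degrees of freedom. By compactness, (A5) also holds for every bounded density whose support is a compact interval.

**Covariates.** Let $X$ have a density on $[0,1]^d$ that is bounded away from zero and infinity. Let $m$ be Lipschitz, with $\nabla m\ne0$ almost everywhere. Then $H$ is continuous. For $z<z'$, the $L_1$ Poincaré inequality on the cube, applied to $\min\{\max(m,z),z'\}$, gives
$$(z'-z)H(z)\{1-H(z')\}\lesssim H(z')-H(z).$$
This proves (A2).

**A pilot.** Suppose in addition that $m$ is Hölder of order $\beta>d/2$. Let $W(x)=P(\varepsilon_1-\varepsilon_2<x)-1/2$, and let $F_Y$ be the distribution function of $Y$. Then
$$E\{F_Y(Y)\mid X=x\}=\varrho(m(x)),\qquad \varrho(z)=\tfrac12+\int W(z-z')\,dH(z').$$
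Since $W'\ge0$ is continuous and $W'(0)=\kappa$, the derivative $\varrho'$ is bounded away from zero on the range of $m$. By (A4), $W'''(x)=-\int f'(e+x)f'(e)\,de$ is Lipschitz. If $d\le7$ we may take $\beta\le4$, and then $\varrho\circ m$ is Hölder of order $\beta$. If $d\ge8$, the same holds provided $f$ has $\lceil\beta\rceil$ bounded derivatives.

Take $n_0=\lfloor n/\log n\rfloor$, and regress the pilot ranks, divided by $n_0$, on $X$. Use least-squares polynomials of degree $\lceil\beta\rceil-1$ on cubes of side of order $(\log n_0/n_0)^{1/(2\beta+d)}$. With probability tending to one, the rescaled Gram matrices are uniformly well conditioned, so the fit is a linear smoother with bounded absolute weight sum. Using ranks in place of $F_Y(Y_i)$ therefore costs $O_P(n_0^{-1/2})$. Polynomial reproduction and Hoeffding's inequality then give the rate of Stone (1982):
$$\rho_n\lesssim\|\hat r-\varrho\circ m\|_\infty=O_P\{(\log n_0/n_0)^{\beta/(2\beta+d)}\}.$$
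Thus (A1) and (A3) hold with $K=\lfloor n^c\rfloor$ for any $c$ with $1/4<c<\min\{1/3,\beta/(2\beta+d)\}$. For $d=1$, Lipschitz smoothness of $m$ is enough.

## 5 Proofs

### 5.1 Auxiliary results

We treat two settings together. The *regular case* is that of Theorem 3.1, where we put $p=2k+2$ and $r_n=n^{-1/2}$. The *general case* is an arbitrary sequence of models from a $p$-regular class. If $p>2k+2$, we replace $p$ by $2k+2$ below and keep $r_n=n^{-1/2}$. A term is called *negligible* if it is $O_P(r_n)$ in the general case and $o_P(n^{-1/2})$ in the regular case.

**Conditioning.** The value of $m$ at position $i$ of the sorted sample is within $\rho_n$ of the $i$th smallest of the $n'$ values of $m$. Uniform order statistics are within $O_P(n^{-1/2})$ of $i/n'$. By (A1)–(A3), the retained values $z_i=m(X_i)$ therefore satisfy
$$\max_{i\le N}|z_i-q(i/N)|=o(1/K) \tag{5.1}$$
on events of probability tending to one. We condition on the pilot sample and on all covariates, and work with an arbitrary sequence of designs satisfying (5.1). The errors remain i.i.d. Statements involving $\mathbb L_n$ are unconditional.

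Steps 2 and 3 are invariant under increasing transformations, so we replace $Y_i$ by $T_i=z_i+\varepsilon_i$. The error in the transformation is then
$$R(s)=\tilde\Lambda(s)/\kappa-s.$$

**Further notation.** Let $\Phi_j,G,B,D_j$ be the expectations of $\hat\Phi_j,\hat G,\hat B,\hat D_j$, and let $\mu_j$ be the mean of the $z_i$ over $I_j$. Put
$$c_j=1-\frac{2j-1}K,\qquad \alpha_j=\frac K2(\omega_jD_j+\omega_{j-1}D_{j-1}),\qquad A^*=\frac1K\sum_j\alpha_j\hat\Phi_j,\qquad A=EA^*.$$
Here and below, terms with a zero coefficient, such as $\omega_0D_0$, are omitted. Summation by parts gives $\hat B=K^{-1}\sum_jc_j\hat\Phi_j$, and $\sum_jc_j=0$.

Define
$$u_l(s)=\int\langle t\rangle^{l-1}|\chi_t(s)|\,dG(t),\qquad u=u_1,\qquad \tau^2=\frac{u+1/N}N.$$
So $u=G$ on $(-\infty,0]$ and $u=1-G$ on $(0,\infty)$. Each $u_l$ decreases away from zero on either side. We have $u_k\asymp\langle s\rangle^{k-1}u$, and if $k\ge2$ also $u_{k+1}\asymp\langle s\rangle^ku$. This is trivial for $k=1$, and otherwise follows from (A5.3) and Jensen's inequality. In the regular case $B\to B_\infty$ and $u\to u_\infty$ uniformly, where $u_\infty$ is formed in the same way from $\int_0^1F(s-q(v))\,dv$.

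Let $z_-=q(a/2)$ and $z_+=q(1-a/2)$. Fix $c_*>0$ with $z_-+4c_*\le q(a)$ and $q(1-a)+4c_*\le z_+$.

**Proposition 5.1.** *For large $n$:*

*(i) $u\asymp G(1-G)$ and $B\lesssim u\lesssim\langle s\rangle B$;*

*(ii) $f(s-z)\lesssim u(s)$ for all $s$ and all $z\in[q(a)-3c_*,\,q(1-a)+3c_*]$;*

*(iii) $\int\langle s\rangle^k|A'(s)-\kappa B(s)|\,ds\lesssim K^{-2}$.*

In the regular case, (i) and (ii) pass to the limits $u_\infty$ and $B_\infty$.

**Proposition 5.2.** *Let $w_N$ be deterministic functions with $|w_N|\lesssim u_k$.*

*(a) $\int w_N\,dR=O_P(r_n)$ and $\|u_kR\|_\infty=O_P(r_n)$.*

*In the regular case, moreover:*

*(b) $\|(u_k\wedge\delta_n)R\|_\infty=o_P(n^{-1/2})$ for every sequence $\delta_n\to0$.*

*(c) $n^{1/2}R$ is asymptotically equicontinuous on compact subsets of $\{u_\infty>0\}$.*

*(d) If $w_N\to w$ uniformly and $w$ is continuous off a finite set, then $\int w_N\,dR=\mathbb L_n\lambda[w]+o_P(n^{-1/2})$.*

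*(e) The process $x\mapsto\mathbb L_n\lambda[\chi_x]$ on $\{u_\infty>0\}$ has the properties stated for $R$ in (b), (c) and the second part of (a), with $u_\infty$ in place of $u_k$.*

Now put
$$\tilde m_j=\operatorname{avg}\mu_{j'}+\frac{\tilde\mu_j-\operatorname{avg}\tilde\mu_{j'}}\kappa,\qquad \tilde c=\operatorname{avg}\{\varepsilon_i+R(T_i)\},\qquad \tilde\sigma=\frac{\hat\sigma}\kappa.$$
Then $\tilde\varepsilon_i/\kappa=T_i+R(T_i)-\tilde m_{j(i)}-\tilde c$, and so
$$\hat F(t)=F^*(\tilde\sigma t+\tilde c),\qquad\text{where } F^*(t)=\operatorname{avg}1\{T_i+R(T_i)\le t+\tilde m_{j(i)}\}. \tag{5.2}$$

**Proposition 5.3.** *We have $\|F^*-F\|_\infty=O_P(r_n)$. In the regular case, uniformly in $t$,*
$$F^*(t)=\operatorname{avg}1(\varepsilon_i\le t)-f(t)\int R(t+q(v))1^\circ(v)\,dv+o_P(n^{-1/2}).$$

**Proposition 5.4.** *Both $\tilde c$ and $\tilde\sigma-1$ are $O_P(r_n)$. In the regular case they equal $\mathbb L_n\phi_{\rm loc}$ and $\mathbb L_n\phi_{\rm sc}$ respectively, up to $o_P(n^{-1/2})$.*

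These propositions are proved in Appendix A, using the lemmas of Appendix B.

### 5.2 Proofs of the main results

**Proof of Theorem 3.1 and Corollary 3.1.** Equicontinuity refers here to the compact space $[-\infty,\infty]$. By (A4), $f(t)$ and $tf(t)$ are continuous on it and vanish at $\pm\infty$.

We first show that $n^{1/2}f(t)\int R(t+q(v))1^\circ(v)\,dv$ is asymptotically equicontinuous. Where $f(t)\le\delta$, Proposition 5.1(ii) gives $f(t)\lesssim u(t+q(v))\wedge\delta$. By Proposition 5.2(b), the process is uniformly small there as $\delta\to0$. Where $f(t)\ge\delta/2$, the points $t+q(v)$ lie in a fixed compact subset of $\{u_\infty>0\}$, and Proposition 5.2(c) applies.

Hence $n^{1/2}(F^*-F)$ is asymptotically equicontinuous, by Proposition 5.3. The same argument with Proposition 5.2(e) shows that $t\mapsto n^{1/2}\mathbb L_n\phi_t$ is asymptotically equicontinuous.

By (5.2), Proposition 5.4 and the mean value theorem, uniformly in $t$,
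$$\hat F(t)-F(t)=F^*(t)-F(t)+f(t)\{\tilde c+t(\tilde\sigma-1)\}+o_P(n^{-1/2}).$$
For fixed $t$, the function $w=f(t)E\chi_{Z^\circ+t}$ satisfies $|w|\lesssim u$, by Proposition 5.1(ii) and the monotonicity of $u$. Propositions 5.2(d), 5.3 and 5.4, together with Lemma 6, now give the representation at each fixed $t$. Equicontinuity of both sides makes it uniform.

Finally, $E\phi_t(v,\varepsilon)=0$ and $|\phi_t(v,e)|\lesssim\langle e\rangle^{k+1}$. The central limit theorem gives the finite-dimensional limits, and the corollary follows. ∎

**Proof of Theorem 3.2(i).** The function $\langle t\rangle f(t)$ is uniformly bounded. So (5.2) and Propositions 5.3 and 5.4 give $\|\hat F-F\|_\infty=O_P(r_n)$ along every sequence in $\mathcal P$. ∎

**Proof of Theorems 3.2(ii) and 3.3.** We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Let $P_0$ satisfy the hypotheses of Theorem 3.3, except possibly the one on the $(2k+2)$th moment.

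*The alternative.* Take a smooth $\theta_0\not\equiv0$ with values in $[0,1]$ and support in $[5/4,7/4]$. Fix $l_0$ with $2^{l_0}\ge\max(2,4\|m\|_\infty)$. For $L\ge l_0$ and a small constant $c>0$, let
$$S_L=\sum_{l=l_0}^L2^{(2k+3)l}f(2^l),\qquad b=c(nS_L)^{-1/2},\qquad b_l=b\,2^{(k+2)l},$$
$$\theta(s)=\sum_{l=l_0}^Lb_l\theta_0(2^{-l}s),\qquad J(t)=t+\int_0^t\theta.$$
We will choose $L$ so that $b_L\le1$. Then $1\le J'\le2$, the derivatives $J''$ and $J'''$ are bounded, and $J(t)=t$ for $t\le2$.

Let $\nu_1=EJ(\varepsilon)$ and $\nu_k=E\{|J(\varepsilon)|^k-|\varepsilon|^k\}$; the two definitions agree when $k=1$. Both tend to zero by dominated convergence, because $b\to0$. Put $\sigma=1$ if $k=1$. Otherwise put
$$\sigma^k=E|J(\varepsilon)-\nu_1|^k=1+\nu_k+O(\nu_1).$$
Let $P_n$ have the same covariate law as $P_0$, transformation $J\circ\Lambda/\sigma$, regression function $(m+\nu_1)/\sigma$ and error $\{J(\varepsilon)-\nu_1\}/\sigma$.

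This model obeys the normalization. The bounds on $J$ preserve (A5) and any polynomial tail bound. Together with $|f'|+|f''|\lesssim f$, they also preserve (A4). Assumptions (A2) and (A6) hold for large $n$. All constants are free of $n$.

*Distance between the models.* Given $m(X)=z$, the variable $\Lambda(Y)$ has distribution function $F(s-z)$ under $P_0$. Under $P_n$ it has distribution function $F(x(s))$, where $x(s)=J^{-1}(J(s)-z)$. The difference $\zeta(s)=x(s)-(s-z)$ satisfies
$$\zeta(s)=\int_{x(s)}^s\theta,\qquad \zeta'(s)=\frac{\theta(s)-\theta(x(s))}{J'(x(s))},\qquad |x(s)-s|\le|z|.$$
So $|\zeta|\lesssim b_l$ and $|\zeta'|\lesssim b_l2^{-l}$ on $[2^l,2^{l+1}]$ for $l_0\le l\le L$, and $\zeta=0$ elsewhere. Since $\langle t\rangle|f'|\lesssim f$, the likelihood ratio on that interval is
$$\frac{f(s-z+\zeta)(1+\zeta')}{f(s-z)}=1+O(b_l2^{-l}).$$
The same condition shows that $f$ varies by a bounded factor on $[2^{l-1},2^{l+2}]$. Therefore
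$$\chi^2(P_n,P_0)\lesssim\sum_lb_l^22^{-l}f(2^l)=b^2S_L=c^2/n.$$
For small $c$ we get $\chi^2(P_n^{\otimes n},P_0^{\otimes n})\le1$. This gives contiguity, and a total variation distance of at most $1/2$.

*Distance between the targets.* We have
$$\nu_k\ge E\big[|\varepsilon|^{k-1}\{J(\varepsilon)-\varepsilon\}\big]\gtrsim\sum_lb_l2^l\,E\{|\varepsilon|^{k-1}1(\varepsilon>2^{l+1})\}\gtrsim bS_L.$$
Also $F_n(t)=F(\sigma t+\nu_1)$ for $t=0,1$. Hence
$$\|F_n-F\|_\infty\gtrsim\nu_1+|\sigma-1|\gtrsim\nu_k\gtrsim c\,(S_L/n)^{1/2}.$$

*Conclusion.* In Theorem 3.3 we may suppose that the right tail has an infinite $(2k+2)$th moment; otherwise we place the bumps on the left. Then $S_L\to\infty$. Let $L\to\infty$ so slowly that $b_L\le1$. This proves Theorem 3.3.

For Theorem 3.2(ii), take $\Lambda=\mathrm{id}$, $y_0=0$, $m(x)=\hat r(x)=x_1$, and a suitably scaled Student law with $p$ degrees of freedom; if $k=1$, take $y_1=1$. Then $\rho_n=0$ and $S_L\asymp\sum_{l=l_0}^L2^{(2k+2-p)l}$. Choose $2^L\asymp n^{1/(p+2)}$ if $p\le2k+2$, and $L=l_0$ otherwise. In each case $b_L\lesssim c$ and $(S_L/n)^{1/2}\asymp r_n$.

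The class formed by $P_0$ and the $P_n$ for large $n$ is $p$-regular. Under one of $P_0$ and $P_n$, any estimator errs by at least $\|F_n-F\|_\infty/2$ with probability at least $1/4$. ∎

## Appendix A. Proof of the auxiliary results

### Proof of Proposition 5.1

By (5.1), a fixed fraction of the $z_i$ lies below $z_-$, and a fixed fraction lies above $z_+$. Hence
$$G(s)\gtrsim F(s-z_-),\qquad 1-G(s)\gtrsim1-F(s-z_+).$$
With (A5.1) for $c=c_*$, this proves (ii). With (A6), it shows that $G(0)$ and $1-G(\Lambda(y_1))$ are bounded away from zero, so $u\asymp G(1-G)$. The bound $B\lesssim u$ follows from $|c_j|\le1$ and $\sum c_j=0$.

Let $H_N$ be the empirical distribution function of the $z_i$, and let $\varpi(z)=N^{-1}\sum_ic_{j(i)}1(z_i\le z)$. Then
$$G(s)=\int H_N(z)f(s-z)\,dz,\qquad B(s)=\int\varpi(z)f(s-z)\,dz.$$
We claim that $\varpi\gtrsim\min(H_N,1-H_N)$. If $z\le q(1/4)$, every $i$ with $z_i\le z$ has $c_{j(i)}\ge1/4$ for large $n$. The case $z\ge q(3/4)$ is symmetric, since $\sum c_j=0$. In between, $\varpi(z)=\omega(q^{-1}(z))+o(1)$ uniformly. This proves the claim.

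For $z\le z_+$ we thus have $H_N\lesssim\varpi$, so $G(s)\lesssim B(s)+F(s-z_+)$. On $[z_+-c_*,z_+]$ we have $\varpi\gtrsim1$. For $s\le0$, (A5.2) and (A6) then give
$$B(s)\gtrsim F(s-z_++c_*)-F(s-z_+)\gtrsim F(s-z_+)/\langle s\rangle.$$
So $u\lesssim\langle s\rangle B$ for $s\le0$. The case $s>0$ is symmetric, with $z_-$ in place of $z_+$.

For (iii), work in the norm $\int\langle s\rangle^k|\cdot|\,ds$. By (A4) and Taylor's formula, $\Phi_j$ and $\Phi_j'$ are within $O(K^{-2})$ of $F(\cdot-\mu_j)$ and $f(\cdot-\mu_j)$, because the linear terms cancel within the block. By Lemma 1(i), $A'-\kappa B$ is therefore within $O(K^{-2})$ of
$$\kappa\sum_j\omega_j\Big[(\mu_{j+1}-\mu_j)\frac{f(s-\mu_j)+f(s-\mu_{j+1})}2-\int_{\mu_j}^{\mu_{j+1}}f(s-z)\,dz\Big].$$
Each bracket is an error of the trapezoidal rule. It is at most $(\mu_{j+1}-\mu_j)^2$ times the variation of $f'$ between $s-\mu_{j+1}$ and $s-\mu_j$. Its norm is thus $O(K^{-3})$. ∎

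### Some orders of magnitude

Put
$$t_N=N^{1/(p+2)},\qquad \pi_N=t_N^{k-p},\qquad \mathcal C=\{u\ge t_N^{-p}\}=[s_-,s_+],\qquad \vartheta_N=K(\log N/\ell)^{1/2}.$$
By (A1), $\vartheta_N$ is bounded by a negative power of $N$, and $K^{-2}+(\log N/\ell)^{3/4}=o(N^{-1/2})$. The moment assumptions give
$$N^{-1/2}\le\pi_N\lesssim r_n,\qquad N^{-1}E\min(\langle\varepsilon\rangle,t_N)^{2k+2}\lesssim r_n^2. \tag{A.1}$$
They also give $\langle s\rangle\lesssim u(s)^{-1/p}$. On $\mathcal C$ it follows that $\langle s\rangle\lesssim t_N$ and
$$\tau/B\lesssim\langle s\rangle(Nu)^{-1/2}\lesssim1.$$
Under $dG$, the variable $u$ has a density bounded by $2$. Integrating powers of $u$ therefore yields
$$\int_{\mathcal C^c}\langle s\rangle^kdG+\frac1N\int_{\mathcal C}\frac{\langle s\rangle^{k+2}}u\,dG\lesssim\pi_N, \tag{A.2}$$
$$\int_{\mathcal C}\langle s\rangle^k\frac\tau B\,dG\lesssim\pi_N\log N, \tag{A.3}$$
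$$\frac1N\int_{\mathcal C}\frac{\langle s\rangle^{k+1}}u\,dG+\frac1N\Big(\int_{\mathcal C}\frac{\langle s\rangle^{2k+2}}u\,dG\Big)^{1/2}\lesssim\frac{t_N^{k+1}}N=\frac{\pi_N}{t_N}. \tag{A.4}$$
In the regular case, $\langle s\rangle u(s)^{1/p}\to0$ as $u(s)\to0$, uniformly in $N$. The left side of (A.2) is then $o(N^{-1/2})$, so it is negligible in both cases.

By Lemma 1(i), $\max_j|\alpha_j|\lesssim1$, and with probability tending to one
$$|d(\hat A-A^*)|\lesssim\vartheta_N\,d\hat G,\qquad |d\hat A|\lesssim d\hat G.$$
We use these two bounds without comment before taking expectations. Below, $I$ ranges over intervals.

### Proof of Proposition 5.2

*Step 1: the tails.* Let $\hat u_k(s)=N^{-1}\sum_{i'}\langle T_{i'}\rangle^{k-1}|\chi_{T_{i'}}(s)|$. Condition on $T_i=s$ and, term by term, on $T_{i'}$. Lemma 2 gives
$$E\big[(\hat u_k+u_k)(s)/\hat M(s)\,\big|\,T_i=s\big]\lesssim\{u_k+\langle s\rangle^{k-1}/N\}\min(1/B,N)\lesssim\langle s\rangle^k.$$
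Also $\int_{\mathcal C^c}u_k\,ds\le\int_{\mathcal C^c}\langle s\rangle^kdG$ by Fubini's theorem. Since $|dR|\lesssim d\hat G/\hat M+ds$, (A.2) shows that
$$\int_{\mathcal C^c}(\hat u_k+u_k)\,|dR|\quad\text{is negligible.} \tag{A.5}$$

*Step 2: linearization on $\mathcal C$.* Let $\psi=\psi_N=w_N1_{\mathcal C}/B$, so that $|\psi|\lesssim\langle s\rangle^k$. We have the identity
$$\begin{aligned}\kappa\int_{I\cap\mathcal C}w_N\,dR={}&\int_I\psi\,(d\hat A-\kappa B\,ds)-\kappa\int_I\psi(\hat B-B)\,ds\\&-\int_I\psi\frac{\hat B-B}B(d\hat A-\kappa B\,ds)+\int_{I\cap\mathcal C}w_N\Big(\frac1{\hat M}-\frac1B+\frac{\hat B-B}{B^2}\Big)d\hat A.\end{aligned}$$
The third term is $o_P(r_n)$ uniformly in $I$, by Lemma 4. By Lemma 2, the fourth has a majorant, free of $I$, whose mean is at most a multiple of
$$\int_{\mathcal C}\frac{u_k\tau^2}{B^3}\,dG\lesssim\frac1N\int_{\mathcal C}\frac{\langle s\rangle^{k+2}}u\,dG.$$
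It is negligible by (A.2).

For the first term write $\Delta_jg=\int g\,d(\hat\Phi_j-\Phi_j)$. By Proposition 5.1(iii), that term equals
$$\int_I\psi\,d(A^*-A)+\int_I\psi\,\Theta\,ds+S(I)+O(K^{-2}),$$
where
$$\Theta=\sum_j\omega_j(\hat D_j-D_j)\frac{\Phi_j'+\Phi_{j+1}'}2,\qquad S(I)=\frac12\sum_j\omega_j(\hat D_j-D_j)(\Delta_j+\Delta_{j+1})(\psi1_I).$$

We show that $S$ is small. Let $e_j=E\{\xi_j\Delta_j(\psi1_I)\}$, with $\xi_j$ as in Lemma 1. Then $|e_j|\le\ell^{-1}\int|\psi|\,d\Phi_j$, and Lemma 1(ii) gives
$$E\{(\hat D_j-D_j)(\Delta_j+\Delta_{j+1})(\psi1_I)\}=e_{j+1}-e_j+O\Big(\frac1{K\ell}\int|\psi|\,d(\Phi_j+\Phi_{j+1})\Big).$$
Summation by parts yields $\sup_I|ES(I)|\lesssim\ell^{-1}\int\langle s\rangle^kdG=o(N^{-1/2})$.

The summands of $S(I)$ are 1-dependent. Use Lemma 1(i), and the bound $|\psi|\lesssim N$ on its exceptional event, to obtain
$$\operatorname{Var}S(I)\lesssim\frac{\vartheta_N^2}N\int_I\psi^2dG+N^{-4}.$$
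Moreover $|dS|\lesssim t_N^k(d\hat G+dG)$ with probability tending to one. Lemma 3 and (A.1) now give $\sup_I|S(I)|=o_P(r_n)$.

Collecting terms, we find that
$$\sup_I\Big|\int_Iw_N\,dR-L_N(\psi1_I)\Big|\quad\text{is negligible,} \tag{A.6}$$
where, with $\Psi(t)=\int_0^t\psi$,
$$L_N(\psi)=\frac1N\sum_i\frac{\alpha_{j(i)}}\kappa\{\psi(T_i)-E\psi(T_i)\}+\frac1N\sum_ic_{j(i)}\{\Psi(T_i)-E\Psi(T_i)\}+\frac1\kappa\int\psi\,\Theta\,ds. \tag{A.7}$$

*Step 3: parts (a)–(c).* Let $f^\#(s)=\sup_{|z|\le C}(f+|f'|)(s-z)$, where $C$ bounds the $|z_i|$ and $|q|$. By (A4), $\int\langle s\rangle^kf^\#\,ds<\infty$. Lemma 1(iii) gives $\{E\Theta(s)^2\}^{1/2}\lesssim N^{-1/2}f^\#(s)$, so Lemma 5 applies. With (A.1) and (A.6), it gives $\sup_I|\int_Iw_N\,dR|=O_P(r_n)$.

If $w\ge0$ decreases away from zero on either side, then
$$w(x)|R(x)|\le\sup_I\Big|\int_Iw\,dR\Big|. \tag{A.8}$$
To see this, write $R(x)=\int\chi_xw^{-1}\,w\,dR$ and integrate over the level sets of $w^{-1}$, which are intervals. Taking $w=u_k$ proves (a).

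For (b), take $w_N=u_k\wedge\delta_n$. Then $\psi_N(s)\to0$ where $u_\infty(s)>0$. Any $s$ outside the closure of that interval is eventually outside $\mathcal C$. So $\psi_N\to0$ almost everywhere, and (b) follows from Lemma 5(ii), (A.6) and (A.8).

For (c), take for $w_N$ the indicator of a compact interval in $\{u_\infty>0\}$, and use Lemma 5(iii).

*Step 4: part (d).* Let $\gamma_N(z)=E\psi_N(z+\varepsilon)$. Then $\int\psi_N\Theta\,ds=\sum_jh_j(\hat D_j-D_j)$, where $h_j$ is $\omega_j$ times the mean of $\gamma_N(z_i)$ over $I_j\cup I_{j+1}$. By (A4) and dominated convergence, $\gamma_N\to\gamma$ and $\gamma_N'\to\gamma'$. Also, $\gamma_N'$ is bounded and Lipschitz on compact sets, uniformly in $N$. Lemma 1(iii) thus turns (A.7) into
$$N^{-1}\sum_i\lambda_{Ni}(\varepsilon_i)+o_P(N^{-1/2}),$$
with centred functions satisfying $|\lambda_{Ni}(e)|\lesssim\langle e\rangle^{k+1}$.

Let $q$ be differentiable at $v\in(0,1)$, and put $i=\lceil Nv\rceil$ and $j=j(i)$. By (5.1), both $K(\mu_{j+1}-\mu_j)$ and $K(\mu_j-\mu_{j-1})$ tend to $q'(v)$. Consequently
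$$\alpha_j/\kappa\to\omega(v)q'(v),\qquad c_j\to1-2v,\qquad K(h_j-h_{j-1})\to h'(v),$$
$$K\{h_{j-1}(z_i-\mu_{j-1})+h_j(\mu_{j+1}-z_i)\}\to2h(v)q'(v).$$
In addition, $\psi_N(z_i+e)\to\psi(q(v)+e)$ for almost every $e$, and $\Psi_N\to\Psi$ locally uniformly. Here $\psi,\Psi,\gamma,h$ are the limits defined from $w$ in Section 3.1. By dominated convergence, $\lambda_{N,\lceil Nv\rceil}(e)\to\lambda[w](v,e)$ in $L_2(dv\otimes dF)$. Lemma 6 completes the proof of (d).

*Step 5: part (e).* Given the $V_i$, the statistic $\mathbb L_n\lambda[w]$ has the form (A.7), with design points $q(V_i)$ and bounded coefficients. Indeed, $h(v)$ and $h'(v)$ are integrals of $\psi(s)$ against functions bounded by a multiple of $f^\#(s)$. So Lemma 5 and (A.8) apply as in Step 3. ∎

### Proof of Proposition 5.3

Apply Bernstein's inequality to intervals whose endpoints lie on the $1/N$-quantile grid of $\Phi_j$. With probability tending to one, for all $j$ and all intervals $I$,
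$$|\hat\Phi_j(I)-\Phi_j(I)|\lesssim\{\Phi_j(I)\log N/\ell\}^{1/2}+\log N/\ell. \tag{A.9}$$

*Step 1: the effect of $\tilde m_j$.* By (A.9) and Lemma 1(iv), uniformly in $t$ and $j$,
$$\hat\Phi_j(t+\tilde m_j)=\hat\Phi_j(t+\mu_j)+f(t)(\tilde m_j-\mu_j)+o_P(N^{-1/2}).$$
The middle term averages to zero by the definition of $\tilde m_j$.

Next, $\operatorname{avg}\{1(\varepsilon_i\le t+\mu_{j(i)}-z_i)-1(\varepsilon_i\le t)\}$ has mean $O(K^{-2})$ and variance $O(1/(KN))$. Apply Bernstein's inequality on the $1/N$-quantile grids of the two mean functions, and use monotonicity between grid points. This shows that the average is $o_P(N^{-1/2})$ uniformly in $t$. Hence
$$\operatorname{avg}\hat\Phi_j(t+\tilde m_j)=\operatorname{avg}1(\varepsilon_i\le t)+o_P(N^{-1/2}). \tag{A.10}$$

*Step 2: the rate.* Call observation $i$ *bad* if $|R(T_i)|>c_*$, and *good* otherwise. A bad observation has $u(T_i)\le\|uR\|_\infty/c_*$. In the regular case, Proposition 5.2(b) with $\delta_n=n^{-1/4}$ improves this bound to $o_P(n^{-1/2})$. Since $G\{u\le y\}\le2y$, the fraction of bad observations is negligible.

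Fix $t$ and an inner block $j$. Put
$$x=t+\tilde m_j,\qquad I=[x-c_*,x+c_*],\qquad \underline u=\inf_Iu.$$
Proposition 5.1(ii) gives $f(t)+\sup_I\Phi_j'\lesssim\underline u$. For a good observation, $1\{T_i+R(T_i)\le x\}$ can differ from $1(T_i\le x)$ only if $T_i\in I$ and $|T_i-x|\le\sup_I|R|$. By (A.9), the fraction of such observations in the block is at most a multiple of
$$\underline u\,\sup_I|R|+\log N/\ell. \tag{A.11}$$
This is $O_P(r_n)$ uniformly in $t$ and $j$. Together with (A.10), it proves the first assertion.

*Step 3: the regular case.* Let $v\in((j-1)/K,j/K]$ and $y=R(t+q(v))$. Suppose first that $\underline u>\delta$ for a fixed $\delta>0$. By Proposition 5.2(a) and (c), there is a $\zeta_n=o_P(n^{-1/2})$, free of $t$, $j$ and $v$, such that all good observations of the block satisfy
$$1(T_i\le x-y-\zeta_n)\le1\{T_i+R(T_i)\le x\}\le1(T_i\le x-y+\zeta_n).$$
By (A.9), $\hat\Phi_j(x-y\pm\zeta_n)=\hat\Phi_j(x)-f(t)y+o_P(n^{-1/2})$ uniformly. This remains true if $\delta=\delta_n\to0$ slowly enough.

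If $\underline u\le\delta_n$, then both (A.11) and $f(t)|y|$ are at most a multiple of $\|(u\wedge\delta_n)R\|_\infty+\log N/\ell$, which is $o_P(n^{-1/2})$.

Now average over $v$ and $j$, and use (A.10). The resulting range of $v$ differs from $[a,1-a]$ by a set of length $O(1/K)$, on which $f(t)y=O_P(n^{-1/2})$. This proves the expansion. ∎

### Proof of Proposition 5.4

Let $g(e)=e$ or, if $k\ge2$, $g(e)=|e|^k$.

*Step 1: the linear term.* Let $\hat w(s)=\operatorname{avg}g'(\varepsilon_i)\chi_{T_i}(s)$ and $w_N=E\hat w$. Then $|\hat w|\lesssim\hat u_k$ and $|w_N|\lesssim u_k$. In the regular case $w_N\to w_g$ uniformly. We claim that
$$\operatorname{avg}g'(\varepsilon_i)R(T_i)=\int\hat w\,dR=\int w_N\,dR+\text{a negligible term}. \tag{A.12}$$
By (A.5), only $\mathcal C$ matters. The product rule for $g'(s-z_i)R(s)$ gives
$$\int_{\mathcal C}\hat w\,dR=\int_{\mathcal C}\hat w_1\,dR+\int_{\mathcal C}\hat w_2R\,ds+\hat w_-R(s_-)+\hat w_+R(s_+).$$
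Here
$$\hat w_l(s)=\operatorname{avg}g^{(l)}(s-z_i)\chi_{T_i}(s),\qquad \hat w_+=\operatorname{avg}\{g'(\varepsilon_i)-g'(s_+-z_i)\}1(T_i>s_+),$$
and $\hat w_-$ is defined in the same way at $s_-$. The identity remains true when each $\hat w$ is replaced by its expectation and $R$ is held fixed. If $g(e)=e$, only the first term is present. We compare the terms in turn.

- Since $E|\hat w_\pm|\lesssim u_k(s_\pm)\to0$, the boundary terms are negligible by Proposition 5.2(a) and (b).
- The integral $\int_{\mathcal C}|\hat w_2-E\hat w_2|u_k^{-1}ds$ has mean at most a multiple of $\int_{\mathcal C}\langle s\rangle^{-1}(Nu)^{-1/2}ds\lesssim t_N^{-1}\log N$. So $\int_{\mathcal C}(\hat w_2-E\hat w_2)R\,ds=o_P(r_n)$.
- We have $\hat w_1-E\hat w_1=\langle s\rangle^{k-1}\Gamma$, with $\Gamma$ of the form (B.1). Write $\kappa\,dR=(1/\hat M-1/B)\,d\hat A+B^{-1}(d\hat A-\kappa B\,ds)$. By Lemma 2, the first part contributes $O_P(\int_{\mathcal C}\langle s\rangle^{k-1}\tau^2B^{-2}dG)$, which is $o_P(r_n)$ by (A.4). The second part contributes $o_P(r_n)$ by Lemma 4.

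This proves (A.12). Truncation at $t_N$ and (A.1) give $\operatorname{avg}g(\varepsilon_i)-Eg(\varepsilon)=O_P(r_n)$. The assertions on $\tilde c$ now follow from Proposition 5.2 and Lemma 6. So do those on $\tilde\sigma=1+R(1)$ when $k=1$, because $\chi_1\lesssim u$ in that case. From now on $k\ge2$ and $g(e)=|e|^k$.

*Step 2: the nonlinear term.* We show that
$$Q=\int\{\langle s\rangle^{k-2}R^2+|R|^k\}\,d\hat G$$
is negligible. Let $x=\|u_kR\|_\infty$, so that $|R|\lesssim x\langle s\rangle/u_{k+1}$. Let $y>0$ be small and deterministic. For $l\ge2$,
$$E\int_{\{u_{k+1}\ge y\}}u_{k+1}^{-l}\langle s\rangle^k\,d\hat G\lesssim y^{1-l}.$$
So the set $\{u_{k+1}\ge y\}$ contributes $O_P(x^2/y+x^k/y^{k-1})$ to $Q$.

Let $s^*>0$ solve $u_{k+1}(s^*)=y$. For $s>s^*$, the integrand of $Q$ is at most a multiple of
$$\langle s\rangle^k+|R(s^*)|^k+|\tilde\Lambda(s)-\tilde\Lambda(s^*)|^k.$$
The first two terms contribute $O_P(y+x^k/y^{k-1})$. For the third we use Copson's inequality (Hardy, Littlewood and Pólya, 1952, Theorem 331): for $a_l\ge0$,
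$$\sum_l\Big(\sum_{l'\ge l}a_{l'}\Big)^k\le k^k\sum_l(la_l)^k.$$
Take for $a_l$ the absolute jump of $\tilde\Lambda$ at the $l$th largest $T_i$, if that point exceeds $s^*$, and zero otherwise. Then
$$\int_{s>s^*}|\tilde\Lambda(s)-\tilde\Lambda(s^*)|^kd\hat G\lesssim\int_{s>s^*}\Big(\frac{1-\hat G(s-)}{\hat M(s)}\Big)^kd\hat G.$$
By Lemma 2, given $T_i=s$, the ratio has $L_k$ norm at most a multiple of $(u+1/N)\min(1/B,N)\lesssim\langle s\rangle$. The last integral is therefore $O_P(y)$. The left tail is treated in the same way.

Taking $y=r_n$ gives $Q=O_P(r_n)$. In the regular case, the set $\{u_k>n^{-1/4}\}$ contributes $O_P(n^{-3/4})$, by the first bound with $y=n^{-1/4}$. On its complement we may replace $x$ by $\|(u_k\wedge n^{-1/4})R\|_\infty$. With probability tending to one, this is at most some deterministic $y=o(n^{-1/2})$. Using that $y$ gives $Q=o_P(n^{-1/2})$.

*Step 3: the scale.* Let $d_i=\tilde m_{j(i)}-z_i$. Then $\operatorname{avg}d_i=0$, $\max|d_i|=O_P(1/K)$, and
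$$\tilde\sigma^k=\operatorname{avg}g\{\varepsilon_i+R(T_i)-d_i-\tilde c\}.$$
Since $|g(e+x)-g(e)-g'(e)x|\lesssim\langle e\rangle^{k-2}x^2+|x|^k$,
$$\tilde\sigma^k=\operatorname{avg}g(\varepsilon_i)+\operatorname{avg}g'(\varepsilon_i)\{R(T_i)-d_i-\tilde c\}+O_P(Q+K^{-2}+r_n^2).$$

It remains to bound $\operatorname{avg}g'(\varepsilon_i)d_i$, in which $g'$ may be centred. Split $g'$ according to whether $|\varepsilon_i|>t_N$, and centre each part. The upper part contributes $O_P(\pi_N/K)$. The lower part has variance $O(Nr_n^2)$ by (A.1). Write $d_i=(\mu_j-z_i)+(\tilde m_j-\mu_j)$, where the first summand is deterministic and the second is constant on blocks. By Lemma 1(iv), the lower part contributes
$$O_P\{r_n/K+r_n(N\log N)^{1/2}/\ell\}=o_P(r_n).$$
Finally apply (A.12), Proposition 5.2 and Lemma 6, and take the $k$th root. ∎

## Appendix B

We keep the conventions of Section 5.1 and Appendix A. Here $\|\cdot\|_r$ is the $L_r$ norm of a random variable.

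**Lemma 1.** *(i) $D_j=\kappa(\mu_{j+1}-\mu_j)+O(K^{-3})$. Outside an event of probability $N^{-10}$, $\max_j|\hat D_j-D_j|\lesssim(\log N/\ell)^{1/2}$.*

*(ii) Let $\xi_j=\ell^{-1}\sum_{i\in I_j}\{F(\varepsilon_i)-1/2\}$. Then*
$$\hat D_j-D_j=\xi_{j+1}-\xi_j+\eta_j+U_j.$$
*Here $\ell\eta_j$ is a sum over $i\in I_j\cup I_{j+1}$ of centred functions of $\varepsilon_i$, each $O(1/K)$. The $U_j$ are centred, orthogonal to each other and to functions of a single observation, and satisfy $EU_j^2\le\ell^{-2}$.*

*(iii) Let $h_0=h_K=0$ and $|h_j|+K|h_j-h_{j-1}|\le1$. Up to a term of $L_2$ norm $o(N^{-1/2})$, uniformly in $h$, the sum $\sum_jh_j(\hat D_j-D_j)$ equals*
$$\frac KN\sum_j\sum_{i\in I_j}\Big[-(h_j-h_{j-1})\{F(\varepsilon_i)-\tfrac12\}+\{h_{j-1}(z_i-\mu_{j-1})+h_j(\mu_{j+1}-z_i)\}\{f(\varepsilon_i)-\kappa\}\Big].$$
*In particular, its $L_2$ norm is $O(N^{-1/2})$.*

*(iv) $\max_j|\tilde m_j-\mu_j|=O_P\{(\log N/\ell)^{1/2}\}$.*

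*Proof.* The function $W$ of Section 4 satisfies
$$\kappa-W'(x)=\tfrac12\int\{f(e+x)-f(e)\}^2de=O(x^2).$$
So $W(x)=\kappa x+O(|x|^3)$, and $D_j$ is an average of values $W(z_{i'}-z_i)$. The statistic $\hat D_j$ is an average of $\ell$ means of $\ell$ independent bounded variables, so the inequality of Hoeffding (1963) applies. This proves (i).

The Hoeffding decomposition reads $\hat D_j-D_j=\Delta_{j+1}\Phi_j-\Delta_j\Phi_{j+1}+U_j$, with $U_j$ completely degenerate. For $i$ in a block adjacent to $I_j$,
$$\Phi_j(T_i)=F(\varepsilon_i)+(z_i-\mu_j)f(\varepsilon_i)+O(K^{-2}).$$
This gives (ii). Summing against $h_j$ gives (iii), with a remainder of norm $O(N^{-1/2}K^{-1}+K^{1/2}/\ell)$.

Finally,
$$\tilde\mu_j=\kappa(\mu_j-\mu_1)+\xi_j-\xi_1+\sum_{l<j}(\eta_l+U_l)+O(K^{-2}).$$
Kolmogorov's inequality, applied to even and odd $l$ separately, bounds the partial sums by $O_P(N^{-1/2})$. Hoeffding's inequality bounds $\max_j|\xi_j|$. This proves (iv). ∎

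In the next lemmas, $\Gamma$ is any process of the form
$$\Gamma(s)=\frac1N\sum_i\beta_i(s)\{1(T_i\le s)-F(s-z_i)\}, \tag{B.1}$$
with deterministic $|\beta_i|\lesssim1$, or the same with $T_i<s$. Examples are $\hat B-B$ and $\hat G-G$.

**Lemma 2.** *For every $r\ge1$ and every $s$ with $u(s)>0$,*
$$\|\Gamma\|_r\lesssim\tau,\qquad \Big\|\frac1{\hat M}\Big\|_r\lesssim\min\Big(\frac1B,N\Big),$$
$$\Big\|\frac1{\hat M}-\frac1B\Big\|_r\lesssim\frac\tau{B^2},\qquad \Big\|\frac1{\hat M}-\frac1B+\frac{\hat B-B}{B^2}\Big\|_r\lesssim\frac{\tau^2}{B^3}.$$
*The same bounds hold conditionally on any two observations.*

*Proof.* Bernstein's inequality gives the first bound, and hence $\|\hat\tau\|_r\lesssim\tau$. If $Nu\le1$, then $\hat\tau\ge1/N\gtrsim\tau$. If $Nu>1$, then $\hat\tau\gtrsim\tau$ outside an event of probability $2e^{-cNu}$, and always $\tau/\hat\tau\lesssim(Nu)^{1/2}$. So $\|1/\hat\tau\|_r\lesssim1/\tau$.

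Let $e=\hat\tau+|\hat B-B|$. Then
$$|\hat M-B|\le e,\qquad B/\hat M\le e/\hat\tau,\qquad 0\le\hat M-\hat B\le(e-B)_+\le e^2/B.$$
Also
$$\frac1{\hat M}-\frac1B+\frac{\hat B-B}{B^2}=\frac{\hat B-\hat M}{B^2}+\frac{(\hat M-B)^2}{\hat MB^2}.$$
The three expressions involving $\hat M$ are therefore bounded by $e/(\hat\tau B)$, $e^2/(\hat\tau B^2)$ and $2e^3/(\hat\tau B^3)$ respectively. Now use Hölder's inequality and $\hat M\ge1/N$.

Changing one observation changes $\Gamma$ by $O(1/N)=O(\tau)$, and changes $\hat\tau^2$ by a factor of at most two. This gives the conditional version. ∎

**Lemma 3.** *Let $S=S'+S''$ be random signed measures on $\mathcal C$. Suppose that:*

- *$ES'(I)^2\lesssim\nu(I)+N^{-4}$ for a measure $\nu$ and all intervals $I$;*
- *$\sup_I|S''(I)|=O_P(x_N)$;*
- *$|dS|\le y_N(d\hat G+dG)$ with probability tending to one, where $y_N\ge1$.*

*Then $\sup_I|S(I)|=O_P[x_N+\{\nu(\mathcal C)^{1/2}+y_N/N\}\log N]$.*

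*Proof.* This is the Rademacher–Menshov argument. Cut $\mathcal C$ into at most $N$ cells of $G$-measure at most $1/N$. An initial union of cells is a union of $O(\log N)$ dyadic groups of cells, at most one from each level. By the Cauchy–Schwarz inequality, the maximum of $S'^2$ over initial unions has mean $O[\{\nu(\mathcal C)+N^{-3}\}\log^2N]$.

An interval differs from a difference of two initial unions by parts of two cells. With probability tending to one, every cell contains $O(\log N)$ observations. These parts therefore contribute $O(y_N\log N/N)$. ∎

**Lemma 4.** *If $\psi$ is deterministic and $|\psi|\lesssim\langle s\rangle^k$, then*
$$\sup_I\Big|\int_{I\cap\mathcal C}\frac{\psi\,\Gamma}B\,(d\hat A-\kappa B\,ds)\Big|=o_P(r_n).$$

*Proof.* Split the integrator as $d(\hat A-A^*)+(A'-\kappa B)\,ds+d(A^*-A)$. The first part contributes $O_P(\vartheta_N\pi_N\log N)$, by Lemma 2 and (A.3). The second contributes $O_P(K^{-2})$, by Proposition 5.1(iii) and the bound $\tau/B\lesssim1$ on $\mathcal C$.

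The third part is a double sum $S(I)$ over pairs of observations, and $|\psi|/B\lesssim\langle s\rangle^{k+1}/u$. Its diagonal $S''$ has expected total variation at most a multiple of $N^{-1}\int_{\mathcal C}\langle s\rangle^{k+1}u^{-1}dG$. Its off-diagonal part $S'$ is completely degenerate. Since $N^{-1}\sum_i\operatorname{Var}1(T_i\le s)\le u(s)$,
$$ES'(I)^2\lesssim\frac1{N^2}\int_{I\cap\mathcal C}\frac{\langle s\rangle^{2k+2}}u\,dG.$$
Counting observations in cells of $G$-measure $1/N$ shows that $|\Gamma|\lesssim u\log N$ on $\mathcal C$, with probability tending to one. Lemma 3 therefore applies with $y_N\asymp t_N^{k+1}\log N$. By (A.4), $\sup_I|S(I)|=O_P(\pi_Nt_N^{-1}\log^2N)$. ∎

**Lemma 5.** *Let $L_N$ have the form (A.7), with bounded design points, bounded coefficients and $\|\Theta(s)\|_2\lesssim N^{-1/2}f^\#(s)$. Let $|\psi_N|\lesssim\langle s\rangle^k$, and put $\bar\Psi_N(t)=\int|\chi_t\psi_N|\,ds$.*

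*(i) We have*
$$N^{1/2}E\sup_I|L_N(\psi_N1_I)|\lesssim\Big\{\int(\psi_N^2+\bar\Psi_N^2)\,dG\Big\}^{1/2}+\int|\psi_N|f^\#ds.$$

*(ii) If $E|\varepsilon|^{2k+2}<\infty$ and $\psi_N\to0$ almost everywhere, this bound tends to zero.*

*(iii) If the $\psi_N$ vanish outside a fixed compact set, then $x\mapsto N^{1/2}L_N(\psi_N\chi_x)$ is asymptotically equicontinuous.*

*Proof.* We may assume that $\psi_N\ge0$ and that $I$ has one endpoint at zero. The functions $\psi_N1_I$ are then linearly ordered on each side of zero, and so are their primitives. They form VC-subgraph classes with envelopes $\psi_N$ and $\bar\Psi_N$.

For such a class, symmetrization and the entropy bound for Rademacher sums apply to independent summands. They bound the expected supremum of the normalized centred sum by a constant times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Section 2.3, Corollary 2.2.8 and Theorem 2.6.7). The last term of (A.7) is bounded by a multiple of $\int|\psi_N\Theta|\,ds$. This proves (i).

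The densities of the $T_i$ are bounded and $\langle T_i\rangle^{2k+2}$ is uniformly integrable. So (ii) follows by dominated convergence.

For (iii), the first term of (A.7) is indexed by a uniformly bounded VC class, and its normalized increments have variance $O(|x-x'|)$. These properties imply asymptotic equicontinuity for independent summands (ibid., Theorem 2.11.1). The other two terms are integrals, from $0$ to $x$, of functions whose $L_2(ds)$ norm is $O_P(N^{-1/2})$. Their increments are therefore at most $|x-x'|^{1/2}O_P(N^{-1/2})$. ∎

**Lemma 6.** *In the regular case, suppose that $E\lambda_{Ni}(\varepsilon)=0$ and that $\lambda_{N,\lceil Nv\rceil}(e)\to\lambda(v,e)$ in $L_2(dv\otimes dF)$ for all designs satisfying (5.1). Extend $\lambda$ by zero for $v\notin[0,1]$. Then*
$$N^{-1}\sum_{i\le N}\lambda_{Ni}(\varepsilon_i)=\mathbb L_n\lambda+o_P(n^{-1/2}).$$

*Proof.* Approximate $\lambda$ within $\delta$ in $L_2$ by a function $\lambda^*$ that is centred in $e$ and, as a map from $v$ to $L_2(F)$, continuous with compact support in $(0,1)$. Replace $\lambda_{Ni}$ by $\lambda^*(i/N,\cdot)$ on the left and $\lambda$ by $\lambda^*$ on the right. Each side changes by a centred term with standard deviation $O(\delta n^{-1/2})$, conditionally on the left and unconditionally on the right.

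Extend the labels $i$ to the whole sorted sample. The argument for (5.1) and the uniform continuity of $H$ give $\max_i|V_i-i/N|=o_P(1)$. So $\lambda^*(i/N,\cdot)$ may be replaced by $\lambda^*(V_i,\cdot)$ at a cost of $o_P(n^{-1/2})$. The pilot observations contribute $O_P(n_0^{1/2}/n)$, and $N/n\to1-2a$. Let $\delta\to0$. ∎
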